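# LOW-RANK MIXTURES OF REGRESSIONS CAN IMITATE FULL-RANK ONES: THE EXCHANGE RATE BETWEEN RANK AND NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of rank reduction in finite mixtures of multivariate Gaussian regressions, with uniform covariates, bounded diagonal covariances and singular values at most $A$. We compare mixtures of $K$ matrices of rank at most $r$ with mixtures whose $R$-th singular values have mean square at least $\delta^2$, where $R>r$. The two classes stay apart as the numbers of clusters grow if and only if $R\delta^2>rA^2$. For fixed ranks, fixed sparsity and fixed $\delta\le 2^{-R/2}A$, their distance is $\exp\{-\Theta(K^{1/(R-r)}\log K)\}$, and telling them apart takes $\exp\{\Theta(K^{1/(R-r)}\log K)\}$ observations. Here the second class may use $K^3$ clusters, and $K$ suffice when $R\le2r$. Finally, with identity covariances, fixed dimensions and polylogarithmically many clusters, a rank constraint improves the asymptotic minimax risk by at most an absolute constant factor.

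## 1. Introduction

In a linear regression
$$Y=\beta X+E$$
with $q$ responses and $p$ predictors, the rank of $\beta$ counts the combinations of predictors which act on the responses. In a heterogeneous population, each observation comes from one of $K$ hidden clusters, and cluster $k$ has its own matrix $\beta_k$ and noise covariance $\Sigma_k$.

For one cluster, Bunea, She and Wegkamp show in [4] that the rank is recovered when the nonzero singular values exceed the noise level. They add variable selection in [5], and Ma, Ma and Sun give minimax lower bounds in [16].

For mixtures, Devijver selects in [8] the number of clusters, a set $J$ of predictors and the ranks $R_k$ by penalized likelihood. She proves an oracle inequality for the conditional density, with remainder $\sum_kR_k(|J|+q-R_k)/n$ up to logarithms. Two improvements suggest themselves. One would like a guarantee on the selected ranks, which are reported in her simulations and data analysis. One would also like to know that small ranks lower the optimal risk, as they lower this upper bound. We determine limits to both.

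Finite mixtures of regressions are identifiable for rich enough designs, as shown by Hennig in [12]. For general random coefficients, Masten shows in [17] that the joint law is not identified when several equations share a regressor. These results are qualitative and do not concern ranks. Chen et al. recover mixtures of low-rank matrices in [6], in a different model with scalar responses.

Quantitative results are available for Gaussian location mixtures. Wu and Yang in [19], and Doss et al. in [10], compare moments of order about $2K$, which leads to separation bounds of the form $\exp(-CK\log K)$. Anderson et al. construct exponentially close mixtures in [1], with an exponent governed by the ambient dimension.

We show that rank obeys a different law, governed by the gap $g=R-r$. Under the conditions of the abstract, $n$ observations distinguish rank $r$ from rank $R$ up to
$$K\asymp(\log n/\log\log n)^{g}$$
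clusters, and no further. Thus each unit of rank can be exchanged for a factor $\log n/\log\log n$ in the number of clusters. The impossibility holds for every design in $[0,1]^p$, even with known support and covariances.

Our construction starts from Thales' circle theorem. In dimension two it is an instance of the two rulings of a hyperboloid, used in integral geometry by John in [13]. The converse uses a polynomial which vanishes on a union of subspaces, as Vidal, Ma and Sastry do in [18], and finds it by counting dimensions, as Dvir does in [11]. Diakonikolas and Kane use vanishing polynomials to learn mixtures in [9].

Section 2 defines the models. Section 3 states the results, and Section 4 gives two explicit examples. The proofs are in Section 5.

## 2. The model and the model collection

### 2.1. Mixture model

Fix $d\le p$, $A>0$ and $a\in(0,1]$. Let $\varphi_\Sigma$ be the density of $N_q(0,\Sigma)$. A *mixture* is a conditional density
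$$s(y|x)=\sum_k\pi_k\,\varphi_{\Sigma_k}(y-\beta_kx),\qquad x\in[0,1]^p,\ y\in\mathbb R^q,$$
with finitely many terms, such that:

- the $q\times p$ matrices $\beta_k$ vanish outside a common set $J$ of at most $d$ columns;
- their singular values $\sigma_1(\beta_k)\ge\sigma_2(\beta_k)\ge\cdots$ are at most $A$;
- each $\Sigma_k$ is diagonal, with diagonal entries in $[a,1]$.

These are the bounded models of [8], after rescaling $Y$ and allowing equality in the bound on singular values.

For $1\le r<R\le d\wedge q$ and $\delta>0$, put $g=R-r$ and define two classes.

- $\mathcal L(K,r)$ contains the mixtures with at most $K$ clusters, all of rank at most $r$.
- $\mathcal H(K',R,\delta)$ contains the mixtures with at most $K'$ clusters and $\sum_k\pi_k\sigma_R(\beta_k)^2\ge\delta^2$.

The value $\infty$ for $K$ or $K'$ allows any finite number of clusters.

### 2.2. Random matrices defining the same regression

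Call two random matrices $B,B'$ *equivalent* if $Bx$ and $B'x$ have the same law for every fixed $x$. With the same independent noise, they define the same regression model. The next result describes what equivalence preserves of the singular values.

**Proposition 2.1.** *Let $\sigma,\sigma'$ be bounded random vectors of $[0,\infty)^R$ with nonincreasing coordinates, and let $\zeta\sim N(0,I_R)$ be independent of them. There exist equivalent $R\times R$ random matrices with singular values distributed as $\sigma$ and $\sigma'$ if and only if*
$$\sum_i\sigma_i^2\zeta_i^2\overset{\rm law}=\sum_i\sigma_i'^2\zeta_i^2 .$$

## 3. Lower bounds

### 3.1. Notations

Unless stated otherwise, the covariates are independent and uniform on $[0,1]^p$. We write
$$h^2(s,t)=\int_{[0,1]^p}\int\big(\sqrt{s(y|x)}-\sqrt{t(y|x)}\big)^2dy\,dx .$$
Let $KL(s,t)$ and $KL_\infty(s,t)$ be the average and the supremum, over $x\in[0,1]^p$, of the Kullback–Leibler divergence between $s(\cdot|x)$ and $t(\cdot|x)$. Then $h^2\le KL\le KL_\infty$, and an upper bound on $KL_\infty$ applies to every design. The Jensen–Kullback–Leibler loss $JKL_\rho$ of [8] is equivalent to $h^2$, up to constants depending on $\rho$.

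For $j\ge1$ and $b>0$, set
$$\psi_j(b)=4e^{3b^2/2}\,\frac{b^{2j+2}}{(j+1)!}.$$

### 3.2. A sharp threshold

**Theorem 3.1.**

*(a) If $R\delta^2>rA^2$, then all $s\in\mathcal H(\infty,R,\delta)$ and $t\in\mathcal L(\infty,r)$ satisfy*
$$h(s,t)\ge\frac{R\delta^2-rA^2}{128\,d\,(A^2d+q)}.$$

*(b) If $R\delta^2\le rA^2$, $j\ge1$ and $K>(j+1)^{2R-1}$, there are $s\in\mathcal H(K,R,\delta)$ and $t\in\mathcal L(K,r)$ with*
$$KL_\infty(s,t)\le\psi_j(2A\sqrt R).$$
*Every matrix of $t$ has rank $r$. Every matrix of $s$ has exactly $R$ nonzero singular values, and these are equal.*

### 3.3. The exchange rate

The next theorem bounds from below the bias term of the oracle inequality of [8], for any model whose ranks are too small. The true density may have any number of clusters.

**Theorem 3.2.** *Let $m$ be the least integer such that*
$$\binom{m+R-1}{m}>K\binom{m+r-1}{m}.\tag{1}$$
*Then $m\le RK^{1/g}$, and all $s\in\mathcal H(\infty,R,\delta)$ and $t\in\mathcal L(K,r)$ satisfy*
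$$h(s,t)\ge\min\left\{\frac{\delta^2}{512\,d(A^2d+q)},\ \left(\frac{\delta^2}{5120\,KR^5d\,(A^2d+m)}\right)^{m}\right\}.$$

The exponent $1/g$ is attained. Call $(r,R)$ a *Hurwitz pair* if $R$ is a sum of exactly $r$ numbers from $\{1,2,4,8\}$. This includes all pairs with $R\le2r$, as well as $(1,4)$ and $(1,8)$.

**Theorem 3.3.** *Let $\delta\le2^{-R/2}A$, $j\ge1$ and $K\ge(2j+1)^g$. There are $s\in\mathcal H(K^3,R,\delta)$ and $t\in\mathcal L(K,r)$, with identity covariances and $J=\{1,\dots,R\}$, such that*
$$KL_\infty(s,t)\le\psi_j\big(2^{1+R/2}\sqrt R\,\delta\big).$$
*For a Hurwitz pair, $s$ can be chosen with at most $K$ clusters, all of rank $R$.*

Let $\Delta$ be the infimum of $h^2(s,t)$ over $s\in\mathcal H(K',R,\delta)$ and $t\in\mathcal L(K,r)$. Let $n^\star$ be the least sample size at which some test between these classes has worst-case error probabilities summing to at most $1/4$.

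**Corollary 3.4.** *Fix $r,R,d,A,a$ and $\delta\le2^{-R/2}A$. Take $K'=K^3$; for a Hurwitz pair, one may also take $K'=K$. Let $K\to\infty$ with $q\log p\le\exp(K^{1/g})$. Then*
$$\log(1/\Delta)\ \asymp\ \log n^\star\ \asymp\ K^{1/g}\log K .$$
*The same holds with $KL$ in the definition of $\Delta$. The lower bound on $n^\star$ holds for every design in $[0,1]^p$.*

This shows how much a density guarantee implies about ranks. Fix the dimensions and a true density in $\mathcal H(\infty,R,\delta)$. Suppose that the selected mixture is within Hellinger distance $n^{-c}$ of it. By Theorem 3.2, either some selected rank exceeds $r$, or at least $c'(\log n/\log\log n)^g$ clusters are selected. By Theorem 3.3, this number cannot be increased in order when $\delta\le2^{-R/2}A$.

We do not determine the exponent in two cases: when $2^{-R/2}A<\delta\le\sqrt{r/R}\,A$, and when $K'=K$ for a pair which is not Hurwitz. There, Theorems 3.1 and 3.2 place it between $1/(2R-1)$ and $1/g$.

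### 3.4. The minimax risk

Let $\mathcal L_I(K,r)$ be the class of mixtures with identity covariances and at most $K$ clusters, all of rank at most $r$. Here $r=d\wedge q$ is allowed. Put
$$D_n=\frac{(\log n/\log\log n)^{d+q-1}}{(d+q-1)\,(d-1)!\,(q-1)!}.$$

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Fix $p=d$, $q$ and $A$. For all $n\ge n_0(d,q,A)$, all $K\ge2D_n$ and all $1\le r\le d\wedge q$,*
$$c\,\frac{D_n}{n}\le\inf_{\hat s}\sup_{s\in\mathcal L_I(K,r)}\mathbb E\,h^2(s,\hat s)\le C\,\frac{D_n}{n}.$$

The dimension count in [8] suggests that rank one gains a factor $dq/(d+q-1)$ over full rank. In this regime the true gain is at most $C/c$, whatever the fixed values of $d$ and $q$.

## 4. Examples

### 4.1. Two regular polygons

Take $p=q=2$, identity covariances and $K\ge3$ equally weighted clusters, with $K$ odd. Put $\theta_k=\pi k/K$.

- In the first mixture, $\beta_k$ is the orthogonal projection on the line of angle $\theta_k$. All ranks are one.
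- In the second, $\beta_k'$ is $\cos\theta_k$ times the rotation of angle $\theta_k$. All ranks are two, and the mean of $\sigma_2^2$ is $1/2$.

This pair lies exactly at the threshold of Theorem 3.1, with $A=1$. In complex notation,
$$\beta_kx=\tfrac12(x+e^{2i\theta_k}\bar x),\qquad \beta_k'x=\tfrac12(x+e^{2i\theta_k}x).$$
For each $x$, these are two regular $K$-gons inscribed in the circle of diameter $[0,x]$. Their moments agree up to order $K-1$, and the radius is at most $1/\sqrt2$. Lemma 5.1 below gives $KL_\infty\le9\cdot2^{-K}/K!$.

With nine clusters, a test of total error $1/4$ therefore needs more than $2\times10^7$ observations, for any design.

### 4.2. Singular values bounded away from zero

The condition which gives rank recovery for one cluster does not remove the obstruction. Let $g=2k$, $\theta\in(0,1)$ and $Z\sim\mathrm{Beta}(r/2,k)$. Theorem 3.1(b) comes from the identity $Z\chi_R^2\overset{\rm law}=\chi_r^2$, with $R$ singular values equal to $A\sqrt Z$ on the high-rank side.

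In the density of $Z$, write $1-z=(1-z/\theta)+(1/\theta-1)z$ and expand the power $k-1$. This shows that, given $Z<\theta$, the variable $Z/\theta$ is a mixture of the laws $\mathrm{Beta}(r/2+i,k-i)$, $0\le i<k$. The product of the $i$-th law with an independent $\chi_R^2$ is $\chi^2_{r+2i}$. By Proposition 2.1, we may replace the corresponding matrices by matrices with $r+2i$ singular values equal to $A\sqrt\theta$.

Now discretize as in Section 5.2, preserving the weight of rank $R$ in place of the mean of $\sigma_R^2$. For $K>(j+1)^{2R-1}$ we again have $KL_\infty\le\psi_j(2A\sqrt R)$. All nonzero singular values on both sides lie in $[A\sqrt\theta,A]$.

For instance, a mixture of rank-3 matrices imitates one which gives weight $7/8$ to rank 5, with every nonzero singular value in $[A/2,A]$.

## 5. Appendices

### 5.1. General tools

We use two classical theorems.

**Cubature** (Richter–Tchakaloff; see [2]). Let $V$ be a space of integrable functions on a probability space, which contains the constants and has dimension at most $N$. Some probability measure with at most $N$ atoms gives the same integrals on $V$. Its atoms can be taken in any prescribed set of full measure.

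**Estimation** (Le Cam [15], Birgé [3]). Let $\mathcal F$ be a class of densities and $D\ge1$. Suppose that, for all $\varepsilon\ge\sqrt{D/n}$, each Hellinger ball of radius $\varepsilon$ contains at most $e^D$ points of $\mathcal F$ at mutual distances at least $\varepsilon/2$. Then some estimator based on $n$ i.i.d. observations has $\sup_{\mathcal F}\mathbb Eh^2\le C_0D/n$, with $C_0$ absolute.

On $q_0\times d_0$ matrices, let $\mathcal V_j$ be the span of the functions $\beta\mapsto(w^\top\beta x)^i$, for all $w,x$ and $0\le i\le j$. Expanding in monomials $w^\alpha x^\gamma$, with $|\alpha|=|\gamma|=i$, shows that
$$\dim\mathcal V_j\le N_j(d_0,q_0):=\sum_{i=0}^j\binom{i+d_0-1}{i}\binom{i+q_0-1}{i}.\tag{2}$$
The integrals on $\mathcal V_j$ determine the moments of $Bx$ up to order $j$, for all $x$ simultaneously.

The following moment comparison is standard; see [19, 10].

**Lemma 5.1.** *Let $\xi,\xi'$ be random vectors with the same moments up to order $j\ge1$, both within distance $b$ of their common mean. Let $f,f'$ be their densities after adding independent $N(0,I)$ noise. Then $KL(f,f')\le\psi_j(b)$.*

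*Proof.* Translate the mean to zero. Jensen's inequality gives $f'\ge e^{-b^2/2}\varphi_I$. Since $\int\varphi_I(\cdot-u)\varphi_I(\cdot-v)/\varphi_I=e^{\langle u,v\rangle}$,
$$KL(f,f')\le\int\frac{(f-f')^2}{f'}\le e^{b^2/2}\sum_{i>j}\frac{\|\mathbb E\xi^{\otimes i}-\mathbb E\xi'^{\otimes i}\|^2}{i!}\le4e^{b^2/2}\sum_{i>j}\frac{b^{2i}}{i!}\le\psi_j(b).\qquad\square$$

For a mixture $s$, write $\mathbb E_sF(\beta)=\sum_k\pi_kF(\beta_k)$. The next lemma eliminates the unknown covariances.

**Lemma 5.2.** *Let $Q$ be a homogeneous polynomial of degree $2m$ on $\mathbb R^q$. Suppose that $\mathbb E[Q(Y)^2|x]\le M^2$ for all $x\in[0,1]^p$, under both $s$ and $t$. Then, for every unit vector $v\in\mathbb R^p$,*
$$|\mathbb E_sQ(\beta v)-\mathbb E_tQ(\beta v)|\le2\cdot16^mM\,h(s,t).$$

*Proof.* Put $F(x)=\int Q(y)\,(s-t)(y|x)\,dy$. By Cauchy–Schwarz, $\|F\|_{L^2([0,1]^p)}\le2Mh(s,t)$.

The weights and noise laws do not depend on $x$. Hence $F$ is a polynomial of degree at most $2m$, whose part of degree $2m$ is
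$$H(x)=\mathbb E_sQ(\beta x)-\mathbb E_tQ(\beta x)=\sum_{|\alpha|=2m}H_\alpha x^\alpha .$$
The monic Legendre polynomial of degree $i$ on $[0,1]$ has squared norm $(2i+1)^{-1}\binom{2i}{i}^{-2}\ge16^{-i}$. In the orthogonal expansion of $F$ in products of these polynomials, the coefficients of total degree $2m$ are the $H_\alpha$. Therefore $(\sum H_\alpha^2)^{1/2}\le16^m\|F\|_{L^2}$.

Finally, $|H(v)|\le(\sum H_\alpha^2)^{1/2}$, because $\sum_{|\alpha|=2m}v^{2\alpha}\le1$. $\square$

When $Q(y)=\|\Pi y\|^2$ for an orthogonal projection $\Pi$, we may take
$$M=4(A^2d+q).\tag{3}$$
Indeed $\|\beta_kx\|\le A\sqrt d$, and the fourth moment of the norm of the noise is at most $3q^2$.

### 5.2. Proofs of Proposition 2.1 and Theorem 3.1

*Proposition 2.1.* If $B,B'$ are equivalent, then $\|B\zeta\|^2$ and $\|B'\zeta\|^2$ have the same law. This is the stated condition.

Conversely, let $B=O\operatorname{diag}(\sigma)O'$ with independent Haar orthogonal matrices $O,O'$, and define $B'$ likewise. For a unit vector $x$,
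$$\mathbb E\|B\zeta\|^{2i}=\mathbb E\|\zeta\|^{2i}\;\mathbb E\|Bx\|^{2i}.$$
So the bounded variables $\|Bx\|^2$ and $\|B'x\|^2$ have the same moments, hence the same law. Both $Bx$ and $B'x$ are rotation invariant, which proves equivalence. $\square$

*Theorem 3.1(a).* We have $\mathbb E_s\|\beta\|_F^2\ge R\delta^2$ and $\mathbb E_t\|\beta\|_F^2\le rA^2$. Summing over the support of $s$, we find a coordinate vector $v$ with
$$\mathbb E_s\|\beta v\|^2-\mathbb E_t\|\beta v\|^2\ge(R\delta^2-rA^2)/d.$$
Apply Lemma 5.2 with $Q(y)=\|y\|^2$ and (3).

*Theorem 3.1(b).* Let $\sigma$ have $r$ coordinates equal to $A$ and $g$ zeros. Let all coordinates of $\sigma'$ equal $A\sqrt Z$, with $Z\sim\mathrm{Beta}(r/2,g/2)$. Since $Z\chi_R^2\overset{\rm law}=\chi_r^2$, Proposition 2.1 gives equivalent matrices $B,B'$. Moreover $\mathbb E\sigma_R(B')^2=rA^2/R\ge\delta^2$.

Apply cubature to each law, on the span of $\mathcal V_j$ and $\sigma_R^2$. By (2), this uses at most $(j+1)^{2R-1}+1\le K$ atoms. Place the matrices in the upper left corner of a $q\times p$ zero matrix, and use identity covariances. The cluster means have norm at most $A\sqrt R$, so Lemma 5.1 applies with $b=2A\sqrt R$. $\square$

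### 5.3. Proof of Theorem 3.2

For $m\ge1$, the ratio of the binomial coefficients in (1) is
$$\prod_{i=r}^{R-1}(1+m/i)>(1+m/R)^g.$$
Thus (1) holds for $\lfloor RK^{1/g}\rfloor$, which proves the bound on $m$.

Let $U$ be the sum of the ranges of the matrices of $t$, so that $\dim U\le Kr$. Let $\Pi$ be the orthogonal projection on $U$.

**Step 1: signal outside $U$.** Suppose that $\mathbb E_s\|(I-\Pi)\beta\|_F^2\ge\delta^2/4$, and take $Q(y)=\|(I-\Pi)y\|^2$. Some coordinate vector $v$ has $\mathbb E_sQ(\beta v)\ge\delta^2/(4d)$, while $\mathbb E_tQ(\beta v)=0$. Lemma 5.2 and (3) give the first bound of the theorem.

Otherwise, use $\sigma_R(\beta)\le\sigma_R(\Pi\beta)+\|(I-\Pi)\beta\|_F$ and Minkowski's inequality to get
$$\mathbb E_s\sigma_R(\Pi\beta)^2\ge\delta^2/4.$$
We assume this from now on.

**Step 2: reduction to $R$ responses.** Let $G$ have $R$ independent rows with law $N(0,\Pi)$. If $\sigma_R(\Pi\beta)>0$, let $W$ contain the first $R$ left singular vectors of $\Pi\beta$. Then
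$$\sigma_R(G\beta)\ge\sigma_R(GW)\,\sigma_R(\Pi\beta),$$
and $GW$ is a standard Gaussian $R\times R$ matrix.

The distance from each row of $GW$ to the span of the others has the law of $|N(0,1)|$. With probability at least $1/2$, all these distances exceed $1/(2R)$. The sum of their inverse squares is $\|(GW)^{-1}\|_F^2$. Hence $\mathbb E\sigma_R(GW)^2\ge1/(8R^3)$.

Since $\mathbb E\|G\|_F^2\le KR^2$, some realization $T$ of $G/\|G\|_F$ satisfies
$$\|T\|_F=1,\qquad\eta^2:=\mathbb E_s\sigma_R(T\beta)^2\ge\frac{\delta^2}{32KR^5}.\tag{4}$$

**Step 3: a vanishing polynomial.** Requiring a homogeneous polynomial of degree $m$ to vanish on a subspace of dimension at most $r$ imposes at most $\binom{m+r-1}{m}$ linear conditions. By (1), some nonzero homogeneous $P$ of degree $m$ on $\mathbb R^R$ vanishes on the range of $T\beta$, for every matrix $\beta$ of $t$.

Normalize it by $\max_{\|z\|\le1}|P(z)|=1$, and put $Q(y)=P(Ty)^2$. Then $\mathbb E_tQ(\beta v)=0$ for all $v$.

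Let $J$ be the support of $s$, and let $\beta$ be a matrix of $s$. The image of the unit ball of $\mathbb R^J$ under $T\beta$ contains the ball of radius $\sigma_R(T\beta)$ in $\mathbb R^R$. So $v\mapsto P(T\beta v)$ has supremum norm at least $\sigma_R(T\beta)^m$ on the unit sphere of $\mathbb R^J$.

On this sphere, with the uniform probability, every homogeneous polynomial $f$ of degree $m$ satisfies $\|f\|_\infty^2\le d^m\|f\|_2^2$. Indeed, the sum of the squares of an orthonormal basis of these polynomials is constant by rotation invariance. It equals their dimension, which is at most $d^m$.

Averaging over the sphere and using Jensen's inequality, we find a unit vector $v$ with
$$\mathbb E_sQ(\beta v)\ge d^{-m}\,\mathbb E_s\sigma_R(T\beta)^{2m}\ge(\eta^2/d)^m.\tag{5}$$

**Step 4: conclusion.** In each cluster, the coordinates of the noise of $TY$ have variances summing to at most $1$. A standard Gaussian variable has $L^{4m}$ norm at most $2\sqrt m$. Minkowski's inequality therefore gives
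$$\mathbb E[Q(Y)^2|x]\le\mathbb E[\|TY\|^{4m}|x]\le(A\sqrt d+2\sqrt m)^{4m}.$$
We may take $M=\{5(A^2d+m)\}^m$ in Lemma 5.2. With (4) and (5), this gives
$$h(s,t)\ge\frac12\left(\frac{\delta^2}{2560\,KR^5d\,(A^2d+m)}\right)^m,$$
which implies the second bound. $\square$

### 5.4. Proof of Theorem 3.3

Put $\ell=g+1$, let $u$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $B=uu^\top$. This family of rank-one matrices has only $g$ parameters. We first construct an equivalent $B'$ with
$$\sigma_1(B')\le1,\qquad\mathbb E\sigma_\ell(B')^2\ge2^{-\ell}.\tag{6}$$

**Step 1: reduction to one variable.** Consider matrices satisfying
$$\beta^\top\beta=(\beta+\beta^\top)/2.\tag{7}$$
This means that $\langle\beta x,x\rangle=\|\beta x\|^2$, so $\beta x$ lies on the sphere of diameter $[0,x]$.

Suppose that a random matrix $\beta$ satisfies (7), and that its law is invariant under orthogonal conjugation. For a unit vector $x$, we then have
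$$\beta x\overset{\rm law}=Zx+\sqrt{Z(1-Z)}\,w,\qquad Z=\|\beta x\|^2,$$
where $w$ is uniform on the unit sphere of $x^\perp$ and independent of $Z$. The law of $Z$ does not depend on $x$. Two such random matrices are thus equivalent whenever their variables $Z$ have the same law. For $B=uu^\top$, this law is $\mathrm{Beta}(1/2,g/2)$.

In any even dimension, fix a skew-symmetric orthogonal matrix $S$, and put
$$C_z=zI+\sqrt{z(1-z)}\,S,\qquad z\in[0,1].$$
It satisfies (7), and all its singular values equal $\sqrt z$. Below, $O$ is an independent Haar orthogonal matrix.

**Step 2: $\ell$ even.** Take $B'=OC_zO^\top$ with $z\sim\mathrm{Beta}(1/2,g/2)$. Then $Z=z$, so $B'$ is equivalent to $B$. Also $\mathbb E\sigma_\ell(B')^2=1/\ell$, which gives (6).

**Step 3: $\ell=2k+1$ odd.** We use the classical fact that the product of independent $\mathrm{Beta}(b_1,b_2)$ and $\mathrm{Beta}(b_1+b_2,b_3)$ variables is $\mathrm{Beta}(b_1,b_2+b_3)$.

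Take $C_z$ in dimension $2k$. The matrices
$$O(0\oplus C_z)O^\top\qquad\text{and}\qquad O(1\oplus C_{1-z})O^\top$$
satisfy (7). Their variables $Z$ are $zW$ and $1-zW$ respectively, where $W\sim\mathrm{Beta}(k,1/2)$ depends only on $O$ and $x$.

Draw $z\sim\mathrm{Beta}(1/2,k-1/2)$. Then $zW\sim\mathrm{Beta}(1/2,k)$, which is the required law. Given $z$, let $B'$ be the second matrix with probability $z^k$, and the first otherwise.

Conditionally on the second choice, $z\sim\mathrm{Beta}(k+1/2,k-1/2)$, so $zW\sim\mathrm{Beta}(k,k)$. This law is symmetric about $1/2$. Replacing $zW$ by $1-zW$ on that event therefore leaves the law of $Z$ unchanged, and $B'$ is equivalent to $B$.

By the duplication formula for the Gamma function,
$$\mathbb E\sigma_\ell(B')^2=\mathbb E[z^k(1-z)]=2^{1-2k}\,\frac{k-1/2}{2k}\ge2^{-\ell}.$$
So (6) holds in this case too.

**Step 4: finitely many clusters.** On the unit sphere, a polynomial of degree at most $j$ in $uu^\top$ agrees with a homogeneous polynomial of degree $2j$ in $u$. By cubature, we may replace the law of $B$ by one with at most
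$$\binom{2j+g}{g}\le(2j+1)^g\le K$$
rank-one atoms, preserving the integrals on $\mathcal V_j$.

For $B'$, apply cubature on the span of $\mathcal V_j$ and $\sigma_\ell^2$. By (2), this uses at most $(j+1)^{2g+1}+1\le K^3$ atoms.

Put $\lambda=2^{R/2}\delta\le A$. Define $t$ and $s$ from the discretized matrices
$$\lambda(I_{r-1}\oplus B)\qquad\text{and}\qquad\lambda(I_{r-1}\oplus B'),$$
padded with zeros, with identity covariances. By (6), they belong to the required classes. For each $x$, their cluster means have norm at most $\lambda\sqrt R$ and equal moments up to order $j$. Lemma 5.1 gives the stated bound.

**Step 5: Hurwitz pairs.** Write $R=\ell_1+\dots+\ell_r$ with $\ell_i\in\{1,2,4,8\}$. Identify $\mathbb R^{\ell_i}$ with the real numbers, complex numbers, quaternions or octonions, and let $L_u$ be left multiplication by $u$.

If $u$ is uniform on the unit sphere and $\|x\|=1$, then $w=ux$ is uniform and $\langle w,x\rangle=\operatorname{Re}u$. Hence $(\operatorname{Re}u)L_ux=ww^\top x$. For independent uniform $u_1,\dots,u_r$, the matrices
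$$B=\bigoplus_iu_iu_i^\top,\qquad B'=\bigoplus_i(\operatorname{Re}u_i)L_{u_i}$$
are therefore equivalent. They have operator norm at most $1$, and their ranks are almost surely $r$ and $R$. Moreover $\sigma_R(B')^2\ge\prod_i(\operatorname{Re}u_i)^2$, and this product has mean $\prod_i\ell_i^{-1}\ge2^{-R}$.

Apply cubature to the polynomials which are homogeneous of degree $2j$ in each $u_i$. Their dimension is at most $\prod_i(2j+1)^{\ell_i-1}=(2j+1)^g$. On the product of spheres they include $\prod_i(\operatorname{Re}u_i)^2$ and all polynomials of degree at most $j$ in $B$ or $B'$. Multiply the matrices by $\lambda$ and conclude by Lemma 5.1, as in Step 4. $\square$

### 5.5. Proof of Corollary 3.4

Take $j=\lfloor(K^{1/g}-1)/2\rfloor$ in Theorem 3.3. By Stirling's formula, the resulting pair has $KL_\infty\le\exp(-cK^{1/g}\log K)$. Theorem 3.2 and the condition on $q$ give $\Delta\ge\exp(-CK^{1/g}\log K)$. Since $h^2\le KL\le KL_\infty$, the claims on $\Delta$ follow.

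A test of total error $1/4$ requires total variation at least $3/4$ between the two laws of the sample. By Pinsker's inequality this forces $n\ge1/KL_\infty$, for any design.

For the converse, consider all mixtures with at most $K'$ clusters. There are at most $(ep)^d$ supports, and at most $K'(dq+q+1)$ bounded parameters for each. Changing every parameter by at most $\varepsilon$ changes the density by at most $CK'dq\,\varepsilon$ in $L^1$, hence in $h^2$. By rounding the parameters, we see that the estimation theorem applies with
$$D=C\{d\log(ep)+K'dq\log(nK'dq)\}.$$
Choose the class nearest to the resulting estimator. By Markov's inequality, each error probability is at most $4C_0D/(n\Delta)$. Thus $n^\star\le\{CK'dq\log(ep)/\Delta\}^2$, whose logarithm is $O(K^{1/g}\log K)$. $\square$

### 5.6. Proof of Theorem 3.5

Write $N_j=N_j(d,q)$. Choose $\epsilon\in(0,1)$ such that $(1\pm\epsilon)^{d+q-1}\in(2/3,3/2)$, and put
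$$j_\pm=\lfloor(1\pm\epsilon)\log n/\log\log n\rfloor .$$
Then $j_\pm!=n^{1\pm\epsilon+o(1)}$. By (2), for large $n$,
$$D_n/2+1\le N_{j_-}\le N_{j_+}\le2D_n.$$

For any law $\mu$ on matrices of operator norm at most $A$, let $s_\mu(y|x)=\int\varphi_I(y-\beta x)\,d\mu(\beta)$. Let $\Phi(\mu)$ list the integrals of a basis of $\mathcal V_{j_+}$. By Lemma 5.1,
$$\Phi(\mu)=\Phi(\nu)\quad\Longrightarrow\quad KL_\infty(s_\mu,s_\nu)\le\psi_{j_+}(2A\sqrt d)=o(1/n).\tag{8}$$

**Upper bound.** Compton et al. bound the local Hellinger entropy of a finite convex hull in [7]. We need an analogous bound, which we obtain by comparing volumes in the space of moments.

Let $\varepsilon>4/\sqrt n$, and let $\mathcal B$ be the set of laws $\mu$ such that $s_\mu$ lies in a given ball of radius $\varepsilon$. Since $h^2$ is convex, $\mathcal B$ is convex. With $\tau=1/256$, convexity also gives
$$h(s_\mu,s_{(1-\tau)\mu+\tau\nu})\le2\sqrt\tau\,\varepsilon=\varepsilon/8\qquad(\mu,\nu\in\mathcal B).$$

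Suppose that the $\mu_i\in\mathcal B$ have densities at mutual distances at least $\varepsilon/2$. Then the sets $(1-\tau)\Phi(\mu_i)+\tau\Phi(\mathcal B)$ are disjoint. Otherwise (8) would put two of these densities within distance $\varepsilon/4+n^{-1/2}<\varepsilon/2$.

These sets lie in $\Phi(\mathcal B)$. Comparing volumes in its affine hull, there are at most $256^{N_{j_+}}$ of them. The estimation theorem, with $D=N_{j_+}\log256$, proves the upper bound for all $K$ and $r$.

**Lower bound.** It suffices to treat $r=1$. We perturb a smooth mixing law, as Kim does for normal mixtures in [14]. Put $j=j_-$ and $\lambda=A/\sqrt{dq}$. Below, $C_1$ depends on $d,q,A$ and may change between occurrences.

Let $\mathcal W$ be the space of polynomials
$$f(u,v)=\sum_{|\alpha|=|\gamma|\le j}f_{\alpha\gamma}u^\alpha v^\gamma$$
with integral zero on $[0,1]^q\times[0,1]^d$. Its dimension is $N=N_j-1\ge D_n/2$. Define
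$$s_f(y|x)=\int\varphi_I(y-\lambda uv^\top x)\,(1+f(u,v))\,du\,dv,\qquad\|f\|_*^2=\iint\frac{(s_f-s_0)^2}{s_0}\,dy\,dx .$$
We claim that
$$\|f\|_\infty\le C_1^j\sqrt{j!}\,\|f\|_* .\tag{9}$$

Let $|f|_1$ be the sum of the absolute values of the coefficients. Expansion in Legendre polynomials shows that $|f|_1\le C_1^j\|f\|_{L^2}$, for any polynomial of degree at most $2j$ on a unit cube of dimension at most $d+q$.

Let $\mathrm{He}_\alpha$ be the monic Hermite polynomial, with $|\alpha|=i\le j$. Under $N(\xi,I)$ it has mean $\xi^\alpha$. By the binomial formula for Hermite polynomials, its $L^2$ norm is at most $\sqrt{\alpha!}\,(1+\|\xi\|)^i$. By Cauchy–Schwarz, the polynomial
$$x\mapsto\int\mathrm{He}_\alpha(y)\,(s_f-s_0)(y|x)\,dy=\lambda^i\int u^\alpha(v^\top x)^if\,du\,dv$$
therefore has $L^2$ norm at most $C_1^j\sqrt{j!}\,\|f\|_*$. Reading off its coefficients gives
$$\Big|\int u^\alpha v^\gamma f\Big|\le C_1^j\sqrt{j!}\,\|f\|_*\qquad(|\alpha|=|\gamma|\le j).$$
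Multiply by $|f_{\alpha\gamma}|$ and sum to get $\|f\|_{L^2}^2\le C_1^j\sqrt{j!}\,|f|_1\|f\|_*$. Since $\|f\|_\infty\le|f|_1\le C_1^j\|f\|_{L^2}$, this proves (9). In particular, $\|\cdot\|_*$ is a Euclidean norm on $\mathcal W$.

Put $\varrho^2=N/(100n)$. By (9) and $j!=n^{1-\epsilon+o(1)}$, the ball $\|f\|_*\le\varrho$ lies in $\|f\|_\infty\le1/2$ for large $n$. On this ball, $s_f$ is a density and $1/2\le s_f/s_0\le3/2$. Hence
$$KL(s_f,s_{f'})\le2\|f-f'\|_*^2,\qquad h^2(s_f,s_{f'})\ge\|f-f'\|_*^2/6.$$
The ball contains $2^N$ points at mutual distances at least $\varrho/2$. Between any two of them, $nKL\le0.08N$. By Fano's inequality, every estimator has Hellinger error at least $\varrho/(4\sqrt6)$, with probability at least $1/2$, at one of these points.

Finally, apply cubature on $\mathcal V_{j_+}$ to replace each $s_f$ by a mixture of at most $N_{j_+}\le K$ rank-one matrices. By (8), this changes the densities by $o(n^{-1/2})$ in Hellinger distance, and the laws of the sample by $o(1)$ in total variation. The minimax risk over $\mathcal L_I(K,1)$ is therefore at least an absolute constant times $\varrho^2\ge D_n/(200n)$. $\square$

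## References

[1] J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[2] C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134, 2006.

[3] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

[4] F. Bunea, Y. She and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.*, 39, 2011.

[5] F. Bunea, Y. She and M. Wegkamp. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.*, 40, 2012.

[6] Y. Chen, C. Ma, H. V. Poor and Y. Chen. Learning mixtures of low-rank models. arXiv:2009.11282.

[7] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

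[8] E. Devijver. Joint rank and variable selection for parsimonious estimation in high-dimension finite mixture regression model. hal-01099296v1, 2015. Revised version: arXiv:1501.00442.

[9] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[10] N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.

[11] Z. Dvir. On the size of Kakeya sets in finite fields. *J. Amer. Math. Soc.*, 22, 2009.

[12] C. Hennig. Identifiability of models for clusterwise linear regression. *J. Classification*, 17, 2000.

[13] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 4, 1938.

[14] A. K. H. Kim. Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20, 2014.

[15] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.

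[16] Z. Ma, Z. Ma and T. Sun. Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922.

[17] M. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.*, 85, 2018.

[18] R. Vidal, Y. Ma and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.*, 27, 2005.

[19] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48, 2020.
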